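# How Many Newton Steps Does a First-order Interior Point Method for Variational Inequalities Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone variational inequalities over a set described by a $\nu$-self-concordant barrier, and count operator evaluations and barrier evaluations separately. For a bounded monotone operator observed with noise, we give a method that samples only strictly feasible points, uses the optimal $\mathcal O(\varepsilon^{-2})$ samples, and evaluates the barrier $\mathcal O(\nu+\sqrt\nu\log(1/\varepsilon))$ times in total. The term $\nu$ is necessary. We prove that every randomized method with $T$ feasible samples and $N$ barrier calls has $NT=\Omega(\nu/\varepsilon^2)$ for small $\varepsilon$. Thus the square-root complexity of interior point methods is incompatible with optimal sample complexity. The obstruction needs *(i)* noise, *(ii)* the restriction to feasible queries, and *(iii)* a rotational operator. A second method needs only $\mathcal O(\sqrt\nu\log(1/\varepsilon))$ barrier calls if the operator is exact and Lipschitz, if it may be queried anywhere, or if it is a subgradient field. In the first case its last iterate has the optimal $\mathcal O(1/K)$ gap after $K$ operator evaluations.

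## 1 Introduction

Let $\mathcal C\subset\mathbb R^n$ be compact and convex, and let $F$ be a monotone operator. The *constrained variational inequality* problem is
$$
\text{find } x^\star\in\mathcal C\quad\text{s.t.}\quad\langle F(x^\star),x-x^\star\rangle\ge0\quad\forall x\in\mathcal C. \tag{cVI}
$$
It includes convex minimization, convex-concave games and many robust learning problems. Often $F$ can be used only on $\mathcal C$. A sample may require playing a feasible strategy, or monotonicity may fail elsewhere. For example, the operator of $\min_x\max_w\sum_iw_i\ell_i(x)$ with convex losses $\ell_i$ is in general monotone only where $w\ge0$.

Yang, Jordan and Chavdarova (2023) pointed out that both classical approaches are expensive under general constraints. Projection methods solve a constrained subproblem at every step. Interior point (IP) methods need the Jacobian of $F$. These authors proposed ACVI, a first-order IP method, but it still solves a barrier subproblem at every iteration. The work spent on the constraints remains polynomial in $1/\varepsilon$, for ACVI and for its successors. In contrast, a *linear* function can be minimized over $\mathcal C$ with $\mathcal O(\sqrt\nu\log(1/\varepsilon))$ Newton steps on a barrier with parameter $\nu$. This leads to the following question.

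> *If a method uses only values of $F$, and no more of them than an optimal method with free projections, how many times must it evaluate the barrier?*

The table gives our answer. Here $D$ bounds the diameter of $\mathcal C$, $M$ bounds the size of the operator, and $\Lambda=\log(11MD/\varepsilon)$.

| Operator | Queries | Operator calls | Barrier calls |
|---|---|---|---|
| monotone, noisy | interior | $\mathcal O(M^2D^2/\varepsilon^2)$ | $\mathcal O(\nu+\sqrt\nu\Lambda)$ and $\Omega(\nu)$ |
| monotone, exact, $L$-Lipschitz | interior | $\mathcal O(1+LD^2/\varepsilon)$ | $\mathcal O(\sqrt\nu\Lambda)$ |
| monotone, noisy | anywhere | $\mathcal O(M^2D^2/\varepsilon^2)$ | $\mathcal O(\sqrt\nu\Lambda)$ |
| subgradient, noisy | interior | $\mathcal O(M^2D^2/\varepsilon^2)$ | $\mathcal O(\sqrt\nu\Lambda)$ |

Our contributions are as follows.

- We give an IP method for arbitrary bounded monotone operators. It has optimal sample complexity, and its number of barrier calls is logarithmic in $1/\varepsilon$ (Theorem 1).
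- We prove a trade-off between samples and barrier calls for all randomized methods. It shows that the linear dependence on $\nu$ is optimal (Theorem 2).
- We give a variant that attains the last three rows (Theorem 3). For Lipschitz monotone operators, its entire run obeys the classical bound for a single linear optimization over $\mathcal C$.

## 2 Related Work

**First-order methods for cVIs.** With free projections, the optimal operator complexities are $\Theta(M^2D^2/\varepsilon^2)$ for noisy bounded operators and $\Theta(LD^2/\varepsilon)$ for exact Lipschitz ones (Nemirovski and Yudin, 1983; Nemirovski, 2004; Ouyang and Xu, 2021). For general constraints, Chavdarova et al. (2024) proved an $\mathcal O(1/\sqrt K)$ last-iterate rate for ACVI on monotone problems. Zhang et al. (2024) use $\mathcal O(\varepsilon^{-2})$ quadratic programs. In the smooth case, Boob et al. (2023) use $\mathcal O(1/\varepsilon)$ evaluations of the operator and the constraints, and Wu et al. (2026) reduce the constraint evaluations to $\mathcal O(1/\sqrt\varepsilon)$. These methods query $F$ at infeasible points. They need only gradients of the constraints, whereas we use Hessians of a self-concordant barrier.

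**IP methods.** Newton-based methods for cVIs go back to Nesterov and Nemirovskii (1994, Ch. 7). Tran-Dinh et al. (2019) follow the central path of a monotone inclusion in $\mathcal O(\sqrt\nu\log(1/\varepsilon))$ steps, each of which approximates a scaled resolvent of the operator. The closest work to ours is that of Gatmiry and Mhammedi (2023), which builds on Abernethy et al. (2008). Their online method uses the regularizer $R$ of §4.1 and reuses Hessians, and we take both ideas from them. Applied to (cVI), it needs $\tilde{\mathcal O}(\sqrt\nu\,MD/\varepsilon)$ barrier Hessians and $\tilde{\mathcal O}(M^2D^2/\varepsilon^2)$ barrier gradients.

**Techniques.** Counting two oracles separately follows gradient sliding (Lan, 2016). Both of our methods are forms of dual averaging (Nesterov, 2009). The second also uses the potential of anchored methods (Diakonikolas, 2020; Yoon and Ryu, 2021), queries at averaged points (Cutkosky, 2019), optimistic regret bounds (Rakhlin and Sridharan, 2013), and an averaging step like that of Malitsky (2020). Our lower bound uses a bilinear chain as in Ouyang and Xu (2021), with the noise mechanism of Arjevani et al. (2023).

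## 3 Preliminaries

**Notation.** The Euclidean norm is $\|\cdot\|$. We remove equality constraints by working in the affine hull of $\mathcal C$ and keeping the tangential part of $F$, so $\operatorname{int}\mathcal C\ne\emptyset$. Throughout, $D\ge\operatorname{diam}\mathcal C$ and $0<\varepsilon\le MD$. All hidden constants are absolute.

**Definition 1 (monotonicity).** $F$ is *monotone* on a set if $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$ in that set.

**Definition 2 (gap functions).** For $x\in\operatorname{int}\mathcal C$, the *gap* and the *weak gap* are
$$
\mathcal G(x)=\max_{u\in\mathcal C}\langle F(x),x-u\rangle,\qquad
\mathcal G_w(x)=\sup_{u\in\operatorname{int}\mathcal C}\langle F(u),x-u\rangle .
$$
For monotone $F$ we have $0\le\mathcal G_w\le\mathcal G$. The weak gap is defined on all of $\mathcal C$, and is the usual criterion for noisy or discontinuous operators.

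A convex $C^3$ function $B$ on $\operatorname{int}\mathcal C$ is a *$\nu$-self-concordant barrier*, with $\nu\ge1$, if it tends to infinity at the boundary and
$$
|\nabla^3B(x)[h,h,h]|\le2\|h\|_x^3,\qquad|\langle\nabla B(x),h\rangle|\le\sqrt\nu\,\|h\|_x .
$$
Here $\|h\|_x^2=\langle\nabla^2B(x)h,h\rangle$, and $\|\cdot\|_x^*$ denotes the dual norm. The logarithmic barrier of $m$ linear or convex quadratic inequalities has $\nu=m$.

**Assumption 1 (barrier oracle).** The set $\mathcal C$ is accessed through such a barrier. A *barrier call* at $x$ returns $B(x)$, $\nabla B(x)$ and $\nabla^2B(x)$, or reports that $x\notin\operatorname{int}\mathcal C$. The origin is an approximate analytic center: $\|\nabla B(0)\|_0^*\le10^{-6}$.

Finding such a center is the usual first phase of an IP method and does not involve $F$.

**Assumption 2 (operator oracle).** $F$ is monotone on $\operatorname{int}\mathcal C$. A *sample* at $z\in\operatorname{int}\mathcal C$ returns $\hat F(z)$ such that, given the past, $\mathbb E\hat F(z)=F(z)$ and $\mathbb E\|\hat F(z)\|^2\le M^2$. A sample elsewhere returns nothing.

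### 3.1 Relevant facts on self-concordant barriers

Let $\omega(s)=s-\log(1+s)$ and $\omega_*(s)=-s-\log(1-s)$. Then $st\le\omega(t)+\omega_*(s)$ for $t\ge0$ and $0\le s<1$, and $\omega_*(s)\le0.8s^2$ for $0\le s\le\frac12$. Write $\mathcal D(u,x)=B(u)-B(x)-\langle\nabla B(x),u-x\rangle$. The following facts are standard (Nesterov, 2004, §§4.1–4.2).

- **(S1)** If $s=\|u-x\|_x<1$, then $u\in\operatorname{int}\mathcal C$ and $(1-s)^2\nabla^2B(x)\preceq\nabla^2B(u)\preceq(1-s)^{-2}\nabla^2B(x)$. Hence $\|\nabla B(u)-\nabla B(x)-\nabla^2B(x)(u-x)\|_x^*\le s^2/(1-s)$.
- **(S2)** With $s=\|u-x\|_x$, we have $\mathcal D(u,x)\ge\omega(s)$, and $\mathcal D(u,x)\le\omega_*(s)$ if $s<1$.
- **(S3)** Let $s=\|y-\nabla B(x)\|_x^*$. The damped Newton step from $x$ to $x+\nabla^2B(x)^{-1}(y-\nabla B(x))/(1+s)$ decreases $B-\langle y,\cdot\rangle$ by at least $\omega(s)$. If $s<1$, the value at $x$ exceeds the minimum by at most $\omega_*(s)$, and the minimizer $x(y)$ satisfies $\|x(y)-x\|_x\le s/(1-s)$.
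- **(S4)** The function $e^{-B/\nu}$ is concave. Hence $B(u)-B(x)\ge-\nu\log(1-\langle\nabla B(x),u-x\rangle/\nu)$ for $u\in\operatorname{int}\mathcal C$, and $B(\frac{x+u}2)\le B(x)+\nu\log2$ for $u\in\mathcal C$.

## 4 First-order IP Methods with Few Barrier Calls

### 4.1 Deriving the algorithm

Let
$$
R(x)=B(x)+\frac{\nu}{2D^2}\|x\|^2 .
$$
By Cauchy–Schwarz, $R$ is a $2\nu$-self-concordant barrier for $\mathcal C$. In this subsection and in Appendix A, local norms and divergences refer to $R$. In particular, $\|v\|_x^*\le D\|v\|/\sqrt\nu$.

The central path consists of the solutions of $\nabla R(x)=-tF(x)$. We keep a moving average $y$ of the vectors $-t\hat F$ while $t$ slowly increases. Dual averaging would sample at $\nabla R^*(y)$, where $R^*$ is the convex conjugate, and this would need new barrier calls at every step. We instead keep an anchor $p$ and replace $R^*$ by the quadratic
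$$
Q(y,p)=\langle y,p\rangle-R(p)+\big(\|y-\nabla R(p)\|_p^*\big)^2. \tag{Q}
$$
We sample at $\nabla_yQ(y,p)$.

The curvature of $Q$ is *twice* that of the Taylor model of $R^*$. Thus $Q$ overestimates $R^*$ near $\nabla R(p)$, and replacing an outdated anchor lowers a potential by a constant. Monotonicity bounds that potential from below, which limits the number of replacements. Early epochs need few samples, so they can afford to increase $t$ slowly. This is why the term $\nu$ in Theorem 1 carries no logarithm.

> **Algorithm 1.**
>
> Set $\tau_\star=400MD/\varepsilon$, $\tau_1=1$, $y=0$, $p=0$. For epochs $i=1,2,\dots$:
>
> 1. Set $\theta_i=\min\{1,\max\{\nu^{-1/2},(\tau_i/\tau_\star)^{1/2}\}\}$ and $m_i=\lceil2\tau_i^2/\theta_i^2\rceil$.
> 2. Perform $m_i$ steps, numbered $k$ consecutively across epochs, with $\gamma_k=1/m_i$ and $t_k=\nu\tau_i/(MD)$:
>    - $z_k=p+2\nabla^2R(p)^{-1}(y-\nabla R(p))$;
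>    - $y\leftarrow(1-\gamma_k)y-\gamma_kt_k\hat F(z_k)$;
>    - if $\|y-\nabla R(p)\|_p^*>\frac14$, *recenter*: update $p$ by damped Newton steps on $R-\langle y,\cdot\rangle$ until this norm is at most $\frac1{20}$.
> 3. Stop if $\tau_i\ge\tau_\star$. Otherwise set $\tau_{i+1}=e^{\theta_i}\tau_i$.
>
> Let $K$ be the last step and $\pi_{k,j}=\gamma_j\prod_{l=j+1}^k(1-\gamma_l)$. Return $\hat x=\sum_{j=1}^K\pi_{K,j}t_jz_j\big/\sum_{j=1}^K\pi_{K,j}t_j$.

### 4.2 Convergence analysis

The proofs of the three theorems are in Appendices A, B and C.

**Theorem 1 (upper bound).** *Under Assumptions 1 and 2, Algorithm 1 samples only in $\operatorname{int}\mathcal C$ and returns $\hat x\in\operatorname{int}\mathcal C$ with $\mathbb E\,\mathcal G_w(\hat x)\le\varepsilon$. It uses $\mathcal O(M^2D^2/\varepsilon^2)$ samples and, in expectation, $\mathcal O(\nu+\sqrt\nu\Lambda)$ barrier calls.*

**Theorem 2 (lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $\nu\ge32$, let $N,T\ge1$ be integers, let $\varepsilon\le MD/(512N)$, and let $n$ be sufficiently large. Suppose that, on every instance in $\mathbb R^n$ satisfying Assumptions 1 and 2, a randomized method*

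1. *takes all its samples in $\operatorname{int}\mathcal C$ with probability at least $9/10$,*
2. *uses at most $T$ samples and, in expectation, at most $N$ barrier calls, and*
3. *returns $\hat x\in\mathcal C$ with $\mathbb E\,\mathcal G_w(\hat x)\le\varepsilon$.*

*Then*
$$
NT\ \ge\ c_0\,\nu\,M^2D^2/\varepsilon^2 .
$$
*This holds even if $F$ is promised to be affine and $(M/D)$-Lipschitz, with skew-symmetric linear part.*

**Remark 1.** If $\varepsilon\le MD/(512\nu)$ and $T=\mathcal O(M^2D^2/\varepsilon^2)$, Theorem 2 gives $N=\Omega(\nu)$. Algorithm 1 is therefore optimal up to the additive term $\sqrt\nu\Lambda$, which is the classical cost of linear optimization. If also $\Lambda=\mathcal O(\sqrt\nu)$, the barrier complexity of sample-optimal interior methods is $\Theta(\nu)$.

**Theorem 3 (when the square root suffices).** *Under Assumption 1, Algorithm 2 of Appendix C returns $x_K\in\operatorname{int}\mathcal C$ after $\mathcal O(\sqrt\nu\Lambda)$ barrier calls in each of the following cases. In (b) and (c) this count is in expectation.*

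- *(a) Let $F$ be monotone and $L$-Lipschitz on $\operatorname{int}\mathcal C$ and evaluated exactly, with $\|F(0)\|\le M$. Then $\mathcal G(x_K)\le\varepsilon$, using at most $1+66LD^2/\varepsilon$ evaluations, all in $\operatorname{int}\mathcal C$.*
- *(b) Let Assumption 2 hold with $\mathbb R^n$ in place of $\operatorname{int}\mathcal C$. Then $\mathbb E\,\mathcal G_w(x_K)\le\varepsilon$, using $\mathcal O(M^2D^2/\varepsilon^2)$ samples.*
- *(c) Let Assumption 2 hold with $F(x)\in\partial f(x)$, where $f$ is convex and continuous on $\mathcal C$. Then $\mathbb Ef(x_K)-\min_{\mathcal C}f\le\varepsilon$, using $\mathcal O(M^2D^2/\varepsilon^2)$ samples, all in $\operatorname{int}\mathcal C$.*

**Remark 2.** Neither algorithm assumes a subproblem solver. Apart from the oracles, each uses $\mathcal O(n^3)$ arithmetic operations per barrier call and $\mathcal O(n^2)$ per step, regardless of the number of constraints. No bound involves Lagrange multipliers or a Slater margin. Case (a) uses the same gap function as ACVI and improves its last-iterate rate from $K^{-1/2}$ to $K^{-1}$.

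## 5 Conclusion

A first-order IP method can attain the optimal operator complexity with a number of barrier calls that is logarithmic in the accuracy. For exact Lipschitz operators, the classical bound $\sqrt\nu\log(1/\varepsilon)$ suffices. For noisy operators and feasible queries, order $\nu$ calls are necessary, and adding that many to the classical bound is sufficient.

Our methods need the problem parameters, and their constants are large and not optimized. The lower bound concerns methods that see $\mathcal C$ only through its barrier. We do not know whether Theorem 2 is tight for $N\ll\nu$, or whether it extends to exact non-Lipschitz operators.

## A Omitted Proofs Concerning Algorithm 1

Let $(y_k,p_k)$ be the state after step $k$, and write $Q_k=Q(y_k,p_k)$ and $\hat F_k=\hat F(z_k)$. Every state, including the initial one, has $\|y_k-\nabla R(p_k)\|_{p_k}^*\le\frac14$. Hence $z_{k+1}\in\operatorname{int}\mathcal C$ by (S1), and $Q_k\ge R^*(y_k)$ by (S3). Define
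$$
U_0=\nu+R(0),\qquad U_k=(1-\gamma_k)U_{k-1}+\gamma_k\big(t_k\langle\hat F_k,z_k\rangle+R(z_k)\big),\qquad V_k=U_k+Q_k .
$$
Note that $V_0\le2\nu$.

### A.1 One step

**Lemma 1.** *Let $\lambda_k=2\gamma_k\big(2\sqrt\nu+t_kD\|\hat F_k\|/\sqrt\nu\big)$, and let $\chi_k\in\{0,1\}$ indicate whether step $k$ recenters. Step $k$ makes at most $1000(\chi_k+\lambda_k^2)$ barrier calls, and*
$$
V_k\le(1-\gamma_k)V_{k-1}+\gamma_k+4\lambda_k^2-\chi_k/100 .
$$

*Proof.* Drop the index $k$. Let $(y,p)$ and $(y^+,p^+)$ be the old and new states. Put $d=y^+-y=-\gamma(y+t\hat F)$ and $s=\|y-\nabla R(p)\|_p^*$. The definitions give
$$
V_k-(1-\gamma)V_{k-1}=\gamma\big[R(z)+Q(y,p)-\langle y,z\rangle\big]+X,
\qquad X=Q(y^+,p^+)-Q(y,p)-\langle d,z\rangle .
$$
The bracket equals $\mathcal D(z,p)-s^2\le\omega_*(2s)\le1$. It remains to bound $X$ and count the calls.

Since $\|y\|_p^*\le\sqrt{2\nu}+\frac14$, we have $\|d\|_p^*\le\lambda$. Since $z=\nabla_yQ(y,p)$,
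$$
Q(y^+,p)-Q(y,p)-\langle d,z\rangle=(\|d\|_p^*)^2\le\lambda^2. \tag{1}
$$
This settles the case $\chi=0$.

Suppose $\chi=1$. For $y'=y+\sigma d$ with $\sigma\in[0,1]$, we have $d=-\gamma(y'+t\hat F)/(1-\sigma\gamma)$. At $x'=\nabla R^*(y')$ we have $\|y'\|_{x'}^*\le\sqrt{2\nu}$. As $\gamma\le\frac12$, it follows that
$$
\langle\nabla^2R^*(y')d,d\rangle=(\|d\|_{x'}^*)^2\le\lambda^2 .
$$
Taylor's formula and (S3) now give
$$
\Gamma:=R^*(y^+)+R(p)-\langle y^+,p\rangle
\le\omega_*(s)+\langle d,\nabla R^*(y)-p\rangle+\frac{\lambda^2}2
\le\frac1{16}+\frac\lambda3+\frac{\lambda^2}2 .
$$
Thus recentering starts with suboptimality $\Gamma\le1+\lambda^2$. Each Newton step gains at least $\omega(\frac1{20})\ge10^{-3}$, which proves the bound on calls.

Let $s'=\|y^+-\nabla R(p)\|_p^*>\frac14$. After recentering, $Q(y^+,p^+)\le R^*(y^+)+\frac1{400}$. With (1), this gives
$$
X\le\lambda^2+\Gamma-s'^2+\tfrac1{400}.
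$$
If $\lambda\le\frac14$, then $s'\le\frac12$ and $\Gamma\le0.8s'^2$ by (S3), so $X\le\lambda^2-\frac1{100}$. If $\lambda>\frac14$, then $X\le\frac32\lambda^2+\frac\lambda3+\frac1{400}\le4\lambda^2-\frac1{100}$. ∎

### A.2 A lower bound from the central path

**Lemma 2.** *For each $t>0$ there is a deterministic point $x^t\in\operatorname{int}\mathcal C$ such that, for all $z\in\operatorname{int}\mathcal C$ and $0<t'\le t$,*
$$
t'\langle F(z),z-x^t\rangle+R(z)-R(x^t)\ge-\nu\log^2(t/t').
$$

*Proof.* Let $\bar F$ be a maximal monotone extension of $F$. A sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other (Rockafellar, 1970). So $t\bar F+\partial R$ is maximal and strongly monotone, and has a zero $x^t\in\operatorname{int}\mathcal C$.

Put $w=1-\langle\nabla R(x^t),z-x^t\rangle/(2\nu)$ and $b=\log(t/t')$. Monotonicity gives $t\langle F(z),z-x^t\rangle\ge2\nu(w-1)$. By (S4), $w>0$ and $R(z)-R(x^t)\ge-2\nu\log w$. Minimizing over $w$, the left side of the claim is at least
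$$
2\nu\big(e^{-b}(w-1)-\log w\big)\ge2\nu(1-e^{-b}-b)\ge-\nu b^2. \qquad∎
$$

### A.3 Proof of Theorem 1

**Samples.** Let $I$ be the last epoch, so $\tau_\star\le\tau_I\le e\tau_\star$. For $i<I$ we have $\theta_i=\log(\tau_{i+1}/\tau_i)$ and $m_i\le3\tau_i^2/\theta_i^2\le3\theta_i\tau_i^{1/2}\tau_\star^{3/2}$. Comparing sums with integrals,
$$
K\le m_I+3\tau_\star^{3/2}\int_1^{e\tau_\star}\tau^{-1/2}\,d\tau=\mathcal O(\tau_\star^2),
$$
$$
\sum_{i\le I}\theta_i^2\le1+\int_1^{e\tau_\star}\Big(\nu^{-1/2}+\sqrt{\tau/\tau_\star}\Big)\frac{d\tau}\tau=\mathcal O(1+\Lambda/\sqrt\nu). \tag{2}
$$

**The potential.** Treat index $0$ as epoch $0$, with $z_0=0$, $t_0=t_1$ and $\gamma_0=1$. Then $\sum_{j=0}^k\pi_{k,j}=1$. For $u\in\operatorname{int}\mathcal C$, the inequality $Q_k\ge\langle y_k,u\rangle-R(u)$ gives
$$
V_k\ge\pi_{k,0}\,\nu+\sum_{j=1}^k\pi_{k,j}t_j\langle\hat F_j,z_j-u\rangle+\sum_{j=0}^k\pi_{k,j}\big(R(z_j)-R(u)\big). \tag{3}
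$$
Also $\nu=t_0MD\ge t_0|\langle F(z_0),z_0-u\rangle|$. The first term therefore lets us apply Lemma 2 to the index $j=0$ as well.

Suppose step $k$ or $k+1$ lies in epoch $i$, and let $t=\nu\tau_i/(MD)$. A complete epoch multiplies all earlier weights by at most $1/e$. So for $l\ge1$, epoch $i-l$ has total weight at most $e^{1-l}$. On that epoch $\log(t/t_j)\le l\theta_i$, because the $\theta_i$ are nondecreasing. Hence
$$
\sum_{j=0}^k\pi_{k,j}\log^2(t/t_j)\le\theta_i^2\sum_{l\ge1}l^2e^{1-l}\le6\theta_i^2. \tag{4}
$$
Put $u=x^t$ in (3) and take expectations. As $x^t$ is deterministic, Lemma 2 gives $\mathbb EV_k\ge-6\nu\theta_i^2$.

**Barrier calls.** In epoch $i$ we have $\mathbb E\lambda_k^2\le8\gamma_k^2\nu(4+\tau_i^2)\le20\gamma_k\nu\theta_i^2$ and $\nu\theta_i^2\ge1$. Lemma 1 yields
$$
\mathbb EV_k\le(1-\gamma_k)\mathbb EV_{k-1}+81\gamma_k\nu\theta_i^2-\mathbb E\chi_k/100. \tag{5}
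$$
Sum (5) over $k$. Use the lower bound on $\mathbb EV_{k-1}$ and $\mathbb EV_K$, and the fact that the $\gamma_k$ sum to one in each epoch. We obtain
$$
\sum_k\mathbb E\chi_k\le100\nu\Big(8+87\sum_i\theta_i^2\Big),\qquad\sum_k\mathbb E\lambda_k^2\le20\nu\sum_i\theta_i^2 .
$$
By Lemma 1 and (2), the expected number of calls is $\mathcal O(\nu+\sqrt\nu\Lambda)$.

**Accuracy.** By (5) and induction, $\mathbb EV_K\le81\nu$. Let $t=t_K$ and $c_j=\pi_{K,j}t_j$. For $u\in\mathcal C$, apply (3) at $(u+x^t)/2$, where $R$ is at most $R(x^t)+2\nu$ by (S4). Take the supremum over $u$, then expectations, and apply Lemma 2 with $t'=t_j/2$. With (4),
$$
\frac12\,\mathbb E\sup_{u\in\mathcal C}\sum_{j=1}^Kc_j\langle\hat F_j,z_j-u\rangle
\le83\nu+\nu\sum_{j=0}^K\pi_{K,j}\log^2(2t/t_j)\le96\nu .
$$
Let $\zeta_j=\hat F_j-F(z_j)$. Then $\mathbb E\langle\zeta_j,z_j\rangle=0$, and
$$
\mathbb E\sup_{u\in\mathcal C}\Big\langle\sum_jc_j\zeta_j,u\Big\rangle
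\le MD\Big(\sum_jc_j^2\Big)^{1/2}
\le\nu\Big(\sum_ie^{-2(I-i)}\frac{\tau_i^2}{m_i}\Big)^{1/2}\le\nu .
$$
Monotonicity gives $\langle F(u),z_j-u\rangle\le\langle F(z_j),z_j-u\rangle$. Therefore $(\sum_jc_j)\,\mathbb E\,\mathcal G_w(\hat x)\le193\nu$. The last epoch alone gives $\sum_jc_j\ge(1-1/e)\nu\tau_\star/(MD)$. Hence $\mathbb E\,\mathcal G_w(\hat x)\le\varepsilon$. ∎

## B Proof of Theorem 2

The hard operator hides a chain of $2N+2$ coordinates. To find the next coordinate quickly, a method must sample far along the current one. It can do so safely only after a barrier call, and one call helps with only one link of the chain.

By rescaling, assume $M=D=2$, so that $\varepsilon\le1/(128N)$. Set
$$
K=2N+2,\qquad\beta=16K\varepsilon\le\tfrac12,\qquad r=4/\sqrt\nu,\qquad\xi_0=(2K)^{-1/2},\qquad a=\min\{r,\xi_0/2\}.
$$

### B.1 Barriers that agree on a slab

Let $\mathcal C$ be the unit ball and $B(x)=-\frac\nu4\log(1-\|x\|^2)$. For $|s|<2$, put $t=(|s|-1)_+$ and
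$$
\psi(s)=-\log(1-t)-t-t^2/2-t^3/3 .
$$

**Lemma 3.** *For each coordinate $i$, $B_i(x)=B(x)+\psi(x_i/r)$ is a $\nu$-self-concordant barrier for $\mathcal C_i=\{x\in\mathcal C:|x_i|\le2r\}$. It equals $B$ where $|x_i|\le r$.*

*Proof.* The function $\psi$ is convex and $C^3$, vanishes on $[-1,1]$, and tends to infinity at $\pm2$. Differentiation gives
$$
\psi''+3\ge(1-t)^{-2},\qquad|\psi'|\le(1-t)^{-1},\qquad|\psi'''|\le2(1-t)^{-3}.
$$
Fix a direction $h$, and let $b_1=\nabla^2B(x)[h,h]$ and $b_2=\psi''(x_i/r)h_i^2/r^2$. Since $b_1\ge\frac\nu2\|h\|^2$, we have $3h_i^2/r^2\le b_1/2$. The function $-\log(1-\|x\|^2)$ is a $1$-self-concordant barrier, and $\nu/4\ge8$. Therefore
$$
|\nabla^3B_i[h,h,h]|\le2(b_1/2)^{3/2}+2(b_2+b_1/2)^{3/2}\le2(b_1+b_2)^{3/2},
$$
$$
|\langle\nabla B_i,h\rangle|\le\sqrt{\nu b_1/4}+\sqrt{b_2+b_1/2}\le\sqrt{\nu(b_1+b_2)}. \qquad∎
$$

All these barriers are minimized at the origin, so Assumption 1 holds for each.

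### B.2 The operator and its oracle

Draw distinct indices $i_1,\dots,i_K\in\{1,\dots,n\}$ uniformly at random. For $x\in\mathcal C$, write $\xi_j=x_{i_j}$ for $1\le j\le K$, with $\xi_0$ as above and $\xi_{K+1}=0$. Define
$$
F(x)_{i_j}=\beta(\xi_{j-1}-\xi_{j+1}),\qquad1\le j\le K,
$$
and let all other coordinates of $F$ vanish. This operator is affine and $1$-Lipschitz, with skew-symmetric linear part.

It vanishes at the point $x^\star$ that has $\xi_j=\xi_0$ for even $j$ and is zero elsewhere, and $\|x^\star\|=\frac12$. For $u=x^\star+h$, skew-symmetry gives $\langle F(u),x-u\rangle=-\langle h,F(x)\rangle$. Thus $\mathcal G_w(x)\ge\frac12\|F(x)\|$. The $K/2$ entries $F(x)_{i_j}$ with odd $j$ sum to $\beta(\xi_0-\xi_K)$. By Cauchy–Schwarz,
$$
|x_{i_K}|\le a\quad\Longrightarrow\quad\mathcal G_w(x)\ge\frac\beta{4K}=4\varepsilon. \tag{6}
$$

The oracle answers in three stages, with fresh randomness for each sample.

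1. For $1\le j\le K$, set $\hat\xi_j=\xi_j$ if $|\xi_j|\ge a$. Otherwise set $\hat\xi_j=a\operatorname{sign}\xi_j$ with probability $|\xi_j|/a$, and $\hat\xi_j=0$ with the remaining probability. Keep $\hat\xi_0=\xi_0$ and $\hat\xi_{K+1}=0$.
2. Compute $f_j=\beta(\hat\xi_{j-1}-\hat\xi_{j+1})$. Let $j^\ast\ge0$ be the last index with $\hat\xi_{j^\ast}\ne0$.
3. If $j^\ast<K$, replace the entry $f=f_{j^\ast+1}=\beta\hat\xi_{j^\ast}$ by $1/f$ with probability $f^2$, and by $0$ otherwise. Return the entries $f_j$ in positions $i_j$.

The oracle is unbiased because $F$ is affine. Moreover $\sum_{j=0}^K\hat\xi_j^2\le\frac14+1+\frac18$, so $\mathbb E\|\hat F\|^2\le\frac{11}2\beta^2+1\le4$. Assumption 2 holds on $\mathcal C$ and, by restriction, on each $\mathcal C_i$.

### B.3 Counting the links

Run the method on $(\mathcal C,B,F)$.

**An ideal run.** We couple the real run with an ideal one that keeps a counter $J$, initially $0$. The ideal oracle sets $\hat\xi_j=0$ for all $j>J$. If stage 3 then produces a nonzero entry at $i_{J+1}$, we increase $J$ by one and say that the sample *passes link $J$*. We stop the ideal run if it attempts more than $T$ samples or $40N$ barrier calls.

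Given the ideal history and $i_1,\dots,i_J$, each $i_j$ with $j>J$ is uniform among the remaining indices. So any point $x\in\mathcal C$ chosen by the method has $\mathbb E|x_{i_j}|\le(n-K)^{-1/2}$. The probability that $|x_{i_j}|\ge a$, or that the real oracle would round $x_{i_j}$ to a nonzero value, is thus at most $1/(a\sqrt{n-K})$.

Take $n$ so large that $(T+40N+1)K/(a\sqrt{n-K})\le\frac1{40}$. By a union bound and Markov's inequality, there is an event $\mathcal E$ of probability at least $\frac{19}{20}$ on which:

- the two runs coincide and finish;
- every query in $\mathcal C$, and the output, has $|x_{i_j}|<a$ for all $j$ above the current value of $J$.

Markov's inequality also gives $\Pr[\mathcal G_w(\hat x)<4\varepsilon]\ge\frac34$. By (6), with probability at least $0.7$, the event $\mathcal E$ holds and all links $j=1,\dots,K-1$ are passed.

**Three kinds of links.** On $\mathcal E$, each passed link $j\ge1$ is of at least one of the following kinds.

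*(i) The passing sample has $|x_{i_j}|<2r$.* Any such sample in the ideal run passes with conditional probability at most $(2\beta r)^2$. The expected number of these links is at most $4\beta^2r^2T$.

*(ii) Before the passing sample, some barrier call in $\operatorname{int}\mathcal C$ had $|x_{i_j}|\ge r$.* Since $r\ge a$, this call was made while $J=j$. Each call thus accounts for at most one link. The expected number of these links on $\mathcal E$ is at most $N$.

*(iii) A sample with $|x_{i_j}|\ge2r$ precedes every barrier call in $\operatorname{int}\mathcal C$ with $|x_{i_j}|\ge r$.* Fix the indices, and run the method with the same randomness on $(\mathcal C_{i_j},B_{i_j},F)$. By Lemma 3, this run agrees with the real run until the first such sample, which lies outside $\operatorname{int}\mathcal C_{i_j}$. By the first hypothesis of the theorem, this has probability at most $\frac1{10}$ for each $j$.

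Adding the three bounds,
$$
0.7(K-1)\le4\beta^2r^2T+N+0.1(K-1).
$$
As $K=2N+2$, this gives $K/10\le4\beta^2r^2T=2^{14}K^2\varepsilon^2T/\nu$. Since $K\le4N$, we obtain $NT\ge\nu/(40\cdot2^{14}\varepsilon^2)$. Undoing the scaling proves the theorem. ∎

## C A Variant with $\mathcal O(\sqrt\nu\Lambda)$ Barrier Calls

In this appendix, local norms and divergences refer to $B$. Fix $\delta=10^{-3}$, $\eta=2\delta^2$ and $\kappa=5\delta$. By (S2), for $b>0$ and $0\le s\le\frac12$,
$$
\|\xi\|_x^*\le bs\quad\Longrightarrow\quad|\langle\xi,u-x\rangle|\le b\big(\mathcal D(u,x)+s^2\big). \tag{7}
$$

### C.1 A proximal step with a reused Hessian

We maintain a point $q$ and an approximation $g$ of $\nabla B(q)$. We also store an anchor $p$, its Hessian $H=\nabla^2B(p)$, an error vector $e$, and the length $t$ travelled since the last barrier call. Initially $q=p=g=0$, $e=-\nabla B(0)$ and $t=0$.

> **Move$(\rho,r)$**, for $\rho>0$. If $r=0$, do nothing. Otherwise set $\bar\theta=1$ and repeat until $\bar\theta=0$:
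>
> 1. Solve $\rho d+Hd-\|d\|_p\,e/\delta=r$ for $d$. Set $\theta=\min\{\bar\theta,(\delta-t)/\|d\|_p\}$.
> 2. Update $q\leftarrow q+\theta d$, $\ g\leftarrow g+\theta(r-\rho d)$, $\ t\leftarrow t+\theta\|d\|_p$, $\ \bar\theta\leftarrow\bar\theta-\theta$.
> 3. If $t=\delta$, call the barrier at $q$ and set $p=q$, $H=\nabla^2B(q)$, $e=g-\nabla B(q)$, $t=0$.

We call each pass through the loop a *piece*, of length $\theta\|d\|_p$. Moves of total length $\mathcal L$ use at most $1+\mathcal L/\delta$ barrier calls, including the initial one.

**Lemma 4.** *Move is well defined, terminates, and preserves $q\in\operatorname{int}\mathcal C$ and $\|g-\nabla B(q)\|_q^*\le\eta$. Consider a move of length $\ell$ from $(q^-,g^-)$ to $(q^+,g^+)$, with increments $\Delta q$ and $\Delta g$. Then $\rho\Delta q+\Delta g=r$, and:*

1. *$\langle\Delta g,\Delta q\rangle\ge\ell^2/2$;*
2. *$\Delta g=\nabla B(q^+)-\nabla B(q^-)+\xi^++\xi^-$, where $\|\xi^\pm\|_{q^\pm}^*\le\kappa\min\{\ell,\frac12\}$;*
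3. *$\langle g^-,\Delta q\rangle\le2\sqrt\nu\,\ell$, and $\langle g^+,u-q^+\rangle\le2\nu$ for all $u\in\mathcal C$.*

*Proof.* Assume inductively that $\|e\|_p^*\le\eta$. Put $d'=(\rho I+H)^{-1}r$ and $d''=(\rho I+H)^{-1}e/\delta$. Then $\|d''\|_p\le2\delta<1$. So the equation $s=\|d'+sd''\|_p$ has a unique solution, obtained from a quadratic, and $d=d'+sd''$ solves step 1. Furthermore,
$$
\langle r,d\rangle\ge\rho\|d\|^2+\tfrac12\|d\|_p^2. \tag{8}
$$
Hence $\|d\|_p^2\le\|r\|^2/(2\rho)$. The move has finite length and so terminates.

The updates preserve $\|q-p\|_p\le t$ and $g=\nabla B(p)+H(q-p)+(1-t/\delta)e$. By (S1), $q$ is interior and
$$
\|g-\nabla B(q)\|_q^*\le\frac{(1-t/\delta)\eta+t^2/(1-t)}{1-t}\le\eta .
$$
The last step uses $t/(1-t)\le2\delta(1-\delta)$. This closes the induction. The identity $\rho\Delta q+\Delta g=r$ holds because the values of $\theta$ sum to one.

*Part 1.* Average (8) over the pieces with weights $\theta$. Jensen's inequality gives $\langle r,\Delta q\rangle\ge\rho\|\Delta q\|^2+\ell^2/2$. Now substitute $r=\rho\Delta q+\Delta g$.

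*Part 2.* If $\ell>\delta$, take $\xi^\pm=\pm(g^\pm-\nabla B(q^\pm))$. If $\ell\le\delta$, there are at most two pieces. On a piece of length $\ell'$, the increments of $g$ and $\nabla B$ differ by at most $(2\delta+(1-\delta)^{-2}-1)\ell'$ in the dual norm of its anchor, by (S1). Passing to the dual norm at $q^+$ costs a factor of at most $(1-\delta)^{-2}$. The total is at most $\kappa\ell$, so we may take $\xi^-=0$.

*Part 3.* By (7) with $b=1$, every state satisfies
$$
\langle g,u-q\rangle\le B(u)-B(q)+\eta^2\qquad\forall u\in\operatorname{int}\mathcal C. \tag{9}
$$
Applying (9) at $(q+u)/2$ and using (S4) gives $\langle g,u-q\rangle\le2\nu\log2+2\eta^2\le2\nu$.

For the other claim, suppose first that $\ell\le\delta$. Then $\|\Delta q\|_{q^-}\le(1-\delta)^{-2}\ell$ and $\|g^-\|_{q^-}^*\le\sqrt\nu+\eta$, which suffices. If $\ell>\delta$, integration along the pieces gives $B(q^+)-B(q^-)\le\sqrt\nu\,\ell/(1-\delta)$. Now use (9) and $\eta^2\le\delta\ell$. ∎

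If $H$ is reduced to tridiagonal form at each barrier call, then each piece costs $\mathcal O(n^2)$ operations for any $\rho$.

### C.2 The algorithm

The algorithm has a parameter $\bar L\ge0$ and inputs $S_k$, which are specified in §C.4.

> **Algorithm 2.**
>
> Set $c=D^2/(258\nu\Lambda)$, $A_0=D/M$ and $q_0=g_0=x_0=v_0=S_0=0$. For $k=1,2,\dots$:
>
> 1. Set $w_k=1+\bar LA_{k-1}$, $\ \alpha_k=1/(2+2w_k)$, $\ A_k=A_{k-1}/(1-\alpha_k)$, $\ a_k=\alpha_kA_k$.
> 2. Set $z_k=(1-\alpha_k)x_{k-1}+\alpha_kv_{k-1}$, and form $S_k$.
> 3. Obtain $(q_k,g_k)$ from Move$(\rho,r)$, with $\rho=(1+w_k)/c$ and $r=-g_{k-1}-\big(S_k+(1+w_k)q_{k-1}-w_kx_{k-1}\big)/c$.
> 4. Set $x_k=(x_{k-1}+q_k)/2$ and $v_k=(1+w_k)q_k-w_kx_{k-1}$.
> 5. If $A_k\ge8D^2/\varepsilon$, set $K=k$ and return $x_K$.

By construction,
$$
v_k+cg_k+S_k=0,\qquad A_kx_k=A_{k-1}x_{k-1}+a_kv_k,\qquad x_k-z_k=\alpha_k(v_k-v_{k-1}). \tag{10}
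$$
The points $q_k$ and $x_k$ are interior. So is $z_k$. Indeed $z_1=0$, and for $k\ge2$,
$$
z_k=x_{k-1}+\alpha_k(\alpha_{k-1}^{-1}-1)(q_{k-1}-x_{k-1}),
$$
where the coefficient lies in $[0,1]$ because $\alpha_k\le\alpha_{k-1}$.

Since $\alpha_k\le\frac14$, we also have
$$
A_K\le11D^2/\varepsilon,\qquad\sum_k\alpha_k\le\log(A_K/A_0)\le\Lambda,\qquad w_{k+1}\le\tfrac32w_k,\qquad\bar La_k\le\tfrac12 .
$$
Call step $k$ *early* if $\bar LA_k\le1$. An early step has $A_k\ge\frac65A_{k-1}$, so there are $\mathcal O(\Lambda)$ of them. Every other step has $\bar LA_{k-1}>\frac34$, and hence $a_k=A_{k-1}/(3+2\bar LA_{k-1})\ge1/(6\bar L)$. There are at most $66\bar LD^2/\varepsilon$ of those.

### C.3 A regret bound that controls the path length

Let $\ell_k$ be the length of move $k$, and let $\mathcal L=\sum_k\ell_k$. Write $\Delta g_k=g_k-g_{k-1}$, and likewise for the other sequences.

**Lemma 5.** *For every $u\in\mathcal C$,*
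$$
\sum_{k=1}^K\langle\Delta g_k,v_k-u\rangle\ge\frac{\mathcal L^2}{256\Lambda}-258\nu\Lambda .
$$

*Proof.* Split $v_k-u=(q_k-u)+w_k(q_k-x_{k-1})$. Summation by parts and part 3 of Lemma 4 give
$$
\sum_k\langle\Delta g_k,q_k-u\rangle=\langle g_K,q_K-u\rangle-\sum_k\langle g_{k-1},\Delta q_k\rangle\ge-2\nu-2\sqrt\nu\,\mathcal L. \tag{11}
$$
For the second part, write $x_k=\sum_{j\le k}\mu_{k,j}q_j$, with the convex weights produced by step 4. Define
$$
P_k=\mathcal D(q_k,q_{k-1}),\qquad\Psi_k=\sum_{j<k}\mu_{k-1,j}\mathcal D(q_j,q_k),\qquad\Psi_0=0 .
$$
The recursion for the weights and the convexity of $\mathcal D(\cdot,q)$ give
$$
\Psi_k\ge\max\big\{\mathcal D(x_{k-1},q_k),\tfrac12\mathcal D(q_{k-1},q_k)\big\},\qquad
\tfrac12\Psi_{k-1}=\sum_{j<k}\mu_{k-1,j}\mathcal D(q_j,q_{k-1})\ge\mathcal D(x_{k-1},q_{k-1}).
$$
Averaging the three-point identity for $\mathcal D$ with the weights $\mu_{k-1,j}$ gives
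$$
\langle\nabla B(q_k)-\nabla B(q_{k-1}),q_k-x_{k-1}\rangle=P_k+\Psi_k-\tfrac12\Psi_{k-1}.
$$
Now use part 2 of Lemma 4. Apply (7) to $\langle\xi^+,q_k-x_{k-1}\rangle$, to $\langle\xi^-,\Delta q_k\rangle$ and to $\langle\xi^-,q_{k-1}-x_{k-1}\rangle$. This yields
$$
\langle\Delta g_k,q_k-x_{k-1}\rangle\ge(1-\kappa)(P_k+\Psi_k)-\tfrac{1+\kappa}2\Psi_{k-1}-3\kappa\ell_k^2. \tag{12}
$$
In the same way, parts 1 and 2 give
$$
\ell_k^2/2\le\langle\Delta g_k,\Delta q_k\rangle\le2(1+\kappa)(P_k+\Psi_k)+2\kappa\ell_k^2 ,
$$
so $P_k+\Psi_k\ge\ell_k^2/5$. Multiply (12) by $w_k$ and sum, using $w_{k+1}\le\frac32w_k$:
$$
\sum_kw_k\langle\Delta g_k,q_k-x_{k-1}\rangle
\ge\Big(\frac{1-7\kappa}{20}-3\kappa\Big)\sum_kw_k\ell_k^2
\ge\frac1{32}\sum_kw_k\ell_k^2\ge\frac{\mathcal L^2}{128\Lambda}.
$$
The last step is Cauchy–Schwarz with $\sum_k1/w_k\le4\sum_k\alpha_k\le4\Lambda$. Add (11), and use $2\sqrt\nu\,\mathcal L\le\mathcal L^2/(256\Lambda)+256\nu\Lambda$. ∎

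**Lemma 6.** *Put $Y=\mathcal L/(258\sqrt\nu\Lambda)$. For all vectors $Z_0=0,Z_1,\dots,Z_K$ and all $u\in\mathcal C$,*
$$
\sum_k\langle\Delta Z_k,v_k-u\rangle+D^2Y^2\le\frac32D^2+\sum_k\Big(\|Z_k-S_k\|^2-\frac14\|\Delta v_k\|^2\Big).
$$

*Proof.* By (10), $\Delta S_k=-\Delta v_k-c\Delta g_k$. Lemma 5 and the choice of $c$ give
$$
\sum_k\langle\Delta S_k,v_k-u\rangle\le\tfrac12\|u\|^2-\tfrac12\|v_K-u\|^2-\tfrac12\sum_k\|\Delta v_k\|^2+D^2-D^2Y^2 .
$$
For $E_k=Z_k-S_k$, summation by parts gives
$$
\sum_k\langle\Delta E_k,v_k-u\rangle=\langle E_K,v_K-u\rangle-\sum_{k<K}\langle E_k,\Delta v_{k+1}\rangle .
$$
Bound each term on the right by $|\langle E,h\rangle|\le\|E\|^2+\frac14\|h\|^2$, and add the two displays. ∎

### C.4 Proof of Theorem 3

In each case we bound the sum of $A_K$ times the error and $D^2Y^2$. Both terms are nonnegative, and $8D^2\le\varepsilon A_K\le11D^2$. The bounds below therefore give error at most $\varepsilon$ and $\mathbb EY^2=\mathcal O(1)$. The latter means $\mathcal O(\sqrt\nu\Lambda)$ barrier calls. The operator counts follow from §C.2.

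**(a)** Take $\bar L=L$. In early steps use $S_k=(A_k-A_0)F(0)$, which needs no new evaluation. In the other steps use $S_k=A_kF(z_k)-A_0F(0)$. For the analysis, let $Z_k=A_kF(x_k)-A_0F(0)$. By (10),
$$
\langle\Delta Z_k,v_k-u\rangle=A_k\langle F(x_k),x_k-u\rangle-A_{k-1}\langle F(x_{k-1}),x_{k-1}-u\rangle+\frac{A_{k-1}}{\alpha_k}\langle F(x_k)-F(x_{k-1}),\Delta x_k\rangle .
$$
The last term is nonnegative by monotonicity.

In early steps, $\|Z_k-S_k\|\le LA_kD$. Since $A_k$ grows by a factor of at least $\frac65$ in these steps, their squared errors sum to at most $4D^2$. In the other steps, $\|Z_k-S_k\|\le La_k\|\Delta v_k\|\le\frac12\|\Delta v_k\|$. As $A_0MD=D^2$, Lemma 6 gives
$$
A_K\,\mathcal G(x_K)+D^2Y^2\le6.5D^2 .
$$

**(b)** Take $\bar L=9M^2/\varepsilon$, so that $M^2\sum_ka_k^2\le\varepsilon A_K/18$. Sample at $v_k$, with noise $\zeta_k$. Let $Z_k=\sum_{j\le k}a_j\hat F(v_j)$ and $S_k=Z_{k-1}$. Then $\mathbb E\|Z_k-S_k\|^2\le a_k^2M^2$. By (10) and monotonicity,
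$$
A_K\langle F(u),x_K-u\rangle\le D^2+\sum_k\langle\Delta Z_k,v_k-u\rangle-\sum_ka_k\langle\zeta_k,v_k-u\rangle .
$$
The expected supremum over $u$ of the last term is at most $MD(\sum_ka_k^2)^{1/2}\le\frac12D^2+\frac12M^2\sum_ka_k^2$. Lemma 6 gives
$$
A_K\,\mathbb E\,\mathcal G_w(x_K)+D^2\,\mathbb EY^2\le3D^2+\varepsilon A_K/12 .
$$

**(c)** Take the same $\bar L$. Sample at $z_k$, with noise $\zeta_k$, and let $S_k=Z_k=\sum_{j\le k}a_j\hat F(z_j)$. Let $u$ minimize $f$. Since $\|F\|\le M$,
$$
f(x_k)\le f(z_k)+\langle F(z_k),x_k-z_k\rangle+2M\|x_k-z_k\| .
$$
Convexity and (10) then give
$$
A_kf(x_k)-A_{k-1}f(x_{k-1})-a_kf(u)\le\langle\Delta Z_k,v_k-u\rangle-a_k\langle\zeta_k,v_{k-1}-u\rangle+a_k(2M+\|\zeta_k\|)\|\Delta v_k\| .
$$
The middle term has mean zero. The last is at most $\frac14\|\Delta v_k\|^2+a_k^2(2M+\|\zeta_k\|)^2$, and $\mathbb E(2M+\|\zeta_k\|)^2\le9M^2$. Summing and applying Lemma 6,
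$$
A_K\big(\mathbb Ef(x_K)-f(u)\big)+D^2\,\mathbb EY^2\le2.5D^2+\varepsilon A_K/2 . \qquad∎
$$
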